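# TCP-Friendliness and Network Capacity: A Converse to the Duality Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality model of TCP assumes that all sources react to one congestion measure. We study how much capacity is lost when two protocols react to different ones. Our model has power-law sources, unbounded congestion measures, Poisson flow arrivals, exponential flow sizes, and rates that are always in equilibrium. If one measure is a power of the other, a positive fraction of capacity is guaranteed on all networks if and only if the power is one. Making protocols with different exponents friendly at every link requires another power, and we determine the order of the resulting worst-case capacity. For Reno and a scalable TCP, coupled by the square law of L4S, it is $\Theta(H^{-1/7})$ on routes of at most $H$ links. For Reno and Vegas under linear marking whose slopes differ by at most a factor $\kappa$, it is $\Theta(\kappa^{-1/5})$. The networks that attain these bounds are very large, and they are unstable whichever equilibria are selected.

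## I. Introduction

Low [1], building on [2], showed that the equilibrium of a TCP/AQM network maximizes aggregate utility. The sources may run different algorithms, provided they react to a common congestion measure. Utility maximization has an important consequence when flows arrive and depart at random [3]. For broad classes of utility functions, the number of flows is stable whenever every link is loaded below capacity [4], [5], [6].

Section V of [1] points to two situations in which a common measure is unavailable or undesirable. First, Reno reacts to loss and Vegas to delay, and the ratio of these signals varies from link to link. Second, algorithms with different exponents share a link very unevenly when they do see the same signal. The L4S architecture repairs this by giving Reno, up to a constant, the square of the marking probability that it gives to scalable sources [7], [8]. The protocols become friendly, but they no longer have a common measure.

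The closest earlier work is that of Tang, Low, Chiang and their coauthors, who study heterogeneous protocols with a fixed set of flows. Equilibria exist but need not be unique [9]. Every equilibrium is Pareto efficient, and its loss of utility can be bounded [10]. These results do not say whether the network can carry its offered load, and to our knowledge that question has not been answered.

We show that it may fail to do so even when every link is loaded to an arbitrarily small fraction of its capacity. Within the power-law model of Section II, protocols with different exponents cannot be both friendly at every link and stable at a fixed positive load on every network. We find the exact order of the loss in both situations above. The loss grows slowly: exact square-law coupling keeps at least 94% of capacity on routes of up to 30 links.

Section III proves the guarantees. It uses the Lyapunov function of Bonald and Massoulié [5], with an inequality that tolerates distorted prices. Section IV constructs the unstable networks. Instability through queues that fill and empty in turn goes back to [11], [12], and Bramson [13] obtained it at arbitrarily low load in FIFO queueing networks. For bandwidth sharing, it is known under strict priorities [5]. Our friendly networks have no priorities, since every link treats the two protocols alike. Section V applies the results, and Section VI states their limitations.

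## II. Flow-level model of TCP/AQM

A network has finitely many links $l$, with capacities $c_l$, and finitely many routes $r$, each using a nonempty set $L_r$ of links. Each route runs protocol 1 or protocol 2. The protocols have exponents $\alpha_1=\alpha\ge1$ and $\alpha_2=\beta\ge1$. Link $l$ presents a congestion measure $p_l^{(i)}\ge0$ to protocol $i$. If route $r$ runs protocol $i$ and has $n_r>0$ flows, each flow has rate

$$x_r=w_r\,q_r^{-1/\alpha_i},\qquad q_r=\sum_{l\in L_r}p_l^{(i)}>0, \tag{1}$$

where $w_r>0$ is a constant. The exponent is 1 for Vegas and for scalable TCP. It is 2 for Reno in the usual small-probability approximation [1, (28)].

Let $y_l=\sum_{r:\,l\in L_r}n_rx_r$. As in condition C3 of [1], an *equilibrium* satisfies (1) and

$$y_l\le c_l,\qquad p_l^{(1)}=p_l^{(2)}=0\ \text{ if } y_l<c_l. \tag{2}$$

We consider two ways in which the AQM may relate the measures.

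**A1:** $F^{-1}(p_l^{(1)})^\chi\le p_l^{(2)}\le F(p_l^{(1)})^\chi$ at every link, for constants $\chi\ge1$ and $F\ge1$.

**A2:** $p_l^{(2)}=\kappa_l\,p_l^{(1)}$, for constant slopes $\kappa_l\in[1,\kappa]$.

Powers in $(0,1)$ are covered by exchanging the protocols. A factor common to all links can be absorbed into the $w_r$.

Equilibria exist under A2 and under $p_l^{(2)}=(p_l^{(1)})^\chi$ (compare [9]). To see this, cap the rates at $2\max_l c_l$ and apply Brouwer's theorem to $p_l^{(1)}\mapsto p_l^{(1)}+y_l-c_l$, projected onto a large cube. An *allocation* is any choice of one equilibrium for each state $n=(n_r)$.

Flows arrive on route $r$ as a Poisson process of rate $\lambda_r$, with exponential sizes of mean $1/\mu_r$. Given an allocation, $n(t)$ is an irreducible Markov chain in which $n_r$ increases at rate $\lambda_r$ and decreases at rate $\mu_rn_rx_r$. We call it *stable* if it is positive recurrent. The load of route $r$ is $\rho_r=\lambda_r/\mu_r$, and the *load of the network* is

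$$\max_l\ \frac1{c_l}\sum_{r:\,l\in L_r}\rho_r .$$

Constants implied by $O$, $\Theta$ and $\gtrsim$ in Theorems 1 and 2 and in Sections IV and V depend only on $\alpha,\beta,\chi,F$.

*Theorem 1:* Assume A1, and let $\tau$ be the unique root in $[0,1/\alpha)$ of

$$\chi(1-\tau)(1-\alpha\tau)=(1+\tau)(1+\beta\tau). \tag{3}$$

1. Every network with routes of at most $H$ links and load below $F^{-1}H^{-\tau}$ is stable under every allocation.
2. If $\chi>1$, there is $\tau'>0$ with the following property. For all large $H$, some network with routes of at most $H$ links and load $O(H^{-\tau'})$ is transient under every allocation. If also $\chi\ge\beta/\alpha$, we may take $\tau'=\min\{\tau,1/2\}$.

Since $\tau=0$ when $\chi=1$, a positive load is guaranteed on all networks if and only if $\chi=1$.

*Theorem 2:* Assume A2.

1. Every network with load below $\kappa^{-1/(\alpha+\beta+2)}$ is stable under every allocation.
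2. For all large $\kappa$, some network with slopes in $\{1,\kappa\}$ and load $O(\kappa^{-1/(\alpha+\beta+2)})$ is transient under every allocation.

In the transient networks, the number of flows grows linearly with positive probability. The *guaranteed load* of a class of networks is the largest $\theta\le1$ such that every member with load below $\theta$ is stable under every allocation. Table I lists the main cases.

| Congestion measures | Example | Guaranteed load |
|---|---|---|
| Common | Duality model [1] | $1$ |
| Friendly, $\alpha<\beta$ | A1 with $\chi=\beta/\alpha$ | $\Theta\big(H^{-(\beta-\alpha)/(\alpha+\beta+2\alpha\beta)}\big)$ |
| Square law | Scalable TCP and Reno | $\Theta(H^{-1/7})$ |
| Linear, slopes in $[1,\kappa]$ | Vegas and Reno | $\Theta(\kappa^{-1/5})$ |

TABLE I. Guaranteed load in the model (1)–(2).

## III. Guaranteed load

For $\gamma>0$ and $\theta\in(0,1]$, put $\ell=\ln(1/\theta)$ and

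$$\Lambda(\gamma,\theta)=\max\{(\gamma+1)\ell,\ 4\sqrt{\gamma\ell}\}.$$

*Lemma 3:* There is $k_0=k_0(\gamma,\theta)>0$ such that $u^\gamma(1-u)\le k(1/\theta-u)$ for all $u>0$ and all $k\in[k_0,k_0e^{\Lambda}]$.

**Proof.** If $\theta=1$, take $k_0=1$. Let $\theta<1$. The inequality is trivial for $1\le u\le1/\theta$. Any other $u$ equals $e^{\ell/2\pm v}$ with $v>\ell/2$, and then

$$\frac{u^\gamma(1-u)}{1/\theta-u}=e^{(\gamma-1)\ell/2\pm\psi},\qquad \psi=\gamma v+\ln\frac{\sinh(v/2+\ell/4)}{\sinh(v/2-\ell/4)}.$$

The last ratio is at least $e^{\ell/2}$, so $\psi\ge(\gamma+1)\ell/2$. It is also at least $(v+\ell/2)/(v-\ell/2)\ge e^{\ell/v}$, so $\psi\ge2\sqrt{\gamma\ell}$. Hence $\psi\ge\Lambda/2$, and $k_0=e^{(\gamma-1)\ell/2-\Lambda/2}$ works. ■

The next result says that it is enough for the sources to behave approximately as if they had a common measure $\bar p$.

*Theorem 4:* Fix $\theta\in(0,1]$ and constants $\gamma_r,k_r>0$. Suppose that in every state there are numbers $\bar p_l\ge0$, zero at unsaturated links, whose sums $\bar q_r=\sum_{l\in L_r}\bar p_l$ satisfy

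$$k_r\le \bar q_r\,x_r^{\gamma_r}\le k_r\,e^{\Lambda(\gamma_r,\theta)}\quad\text{whenever } n_r>0.$$

Then the network is stable if its load is below $\theta$.

**Proof.** Choose $\tilde\rho_r>\rho_r$ whose network load is at most $\theta$. Apply Lemma 3 with $u=n_rx_r/\tilde\rho_r$ and $k=k_0\bar q_rx_r^{\gamma_r}/k_r$. With $a_r=k_r/(k_0(\gamma_r,\theta)\tilde\rho_r^{\gamma_r})$, this gives

$$a_rn_r^{\gamma_r}(\tilde\rho_r-n_rx_r)\le\bar q_r(\tilde\rho_r/\theta-n_rx_r).$$

The same holds when $n_r=0$. The right sides sum to at most $\sum_l\bar p_l(c_l-y_l)=0$.

All transition rates are bounded. Hence the drift of $\sum_r a_rn_r^{\gamma_r+1}/((\gamma_r+1)\mu_r)$ is at most

$$-\sum_r a_r(\tilde\rho_r-\rho_r)n_r^{\gamma_r}+\text{const}\cdot\sum_r(1+n_r)^{\gamma_r-1}.$$

This is below $-1$ outside a finite set, so Foster's criterion applies. ■

**Proof of Theorem 1, part 1.** By (3),

$$a:=\frac{1+\tau}{1-\alpha\tau}=\frac{\chi(1-\tau)}{1+\beta\tau}\in[1,\chi].$$

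Take $\bar p_l=(p_l^{(1)})^a$. For protocol 1, take $\gamma_r=\alpha a$. Then $\bar q_r/q_r^a\in[H^{1-a},1]$, and $a-1=\tau(\gamma_r+1)$.

For protocol 2, take $\gamma_r=\beta a/\chi$. Then

$$\bar q_r/q_r^{a/\chi}\in[F^{-a/\chi},\,F^{a/\chi}H^{1-a/\chi}],$$

where $1-a/\chi=\tau(\gamma_r+1)$ and $2a/\chi\le\gamma_r+1$. In both cases $\bar q_rx_r^{\gamma_r}$ varies by a factor of at most $(FH^\tau)^{\gamma_r+1}$. Theorem 4 applies with $\theta=F^{-1}H^{-\tau}$. ■

**Proof of Theorem 2, part 1.** Take $\bar p_l=\kappa_l^ap_l^{(1)}$ with $a=(\alpha+1)/(\alpha+\beta+2)$, and let $\gamma_r$ be the exponent of route $r$. Then $\bar q_rx_r^{\gamma_r}$ varies by a factor of at most $\kappa^a$ for protocol 1 and $\kappa^{1-a}$ for protocol 2. Apply Theorem 4. ■

## IV. Unstable networks

We build a ring of gates. A backlogged gate that is not held back saturates its output links, and so holds back the gates after it. *Relay* gates are always backlogged. *Pulse* gates fill up and then empty in a short burst. *Timers* empty one after another and set the pace.

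A gate can hold back another only if it has enough load and tolerates a high enough congestion measure. At low network load, each connection loses some of one or the other. We use two kinds of connection, each of which gains one resource at the expense of the other. When the measures differ enough, a mixture gains both, and the ring can be closed.

### *A. The network*

We rename the protocols R and P, with exponents $\alpha_R$ and $\alpha_P$, and define $\nu\in(0,1]$ as follows.

- **Case I:** A1 with $\chi>1$ and $\chi\ge\beta/\alpha$. R is protocol 2 and $\nu=\beta/(\alpha\chi)$.
- **Case II:** A1 with $1<\chi<\beta/\alpha$. R is protocol 1 and $\nu=\alpha\chi/\beta$.
- **Case III:** A2, where we may assume $\alpha\le\beta$. R is protocol 1, $\nu=\alpha/\beta$ and $F=1$. Links have slope 1, except for *steep* links of slope $\kappa$.

We take $w_r=1$. Other weights require only dividing $\lambda_r$ and $\mu_r$ by $w_r$. The free parameters are positive integers $U\ge6$, $h$, $m$, $X$ and $X'$, with $X'$ even. Put

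$$G=\lceil2000F^2\rceil,\quad C=48G^2,\quad Y=101G^2C^2,\quad W=2GYU,$$
$$J=4GW,\quad M=64GU,\quad K=(M+1)J+C,$$
$$B=12G^2W,\quad \varepsilon=\frac1{32W},\quad \eta=\frac1{3K}.$$

Thus $W,J,M,B$ are of order $U$, and $K$ is of order $U^2$.

The ring consists of the layers

$$P_0,R_0,P_1,R_1,\dots,P_X,R_X,\ R_{X+1},\dots,R_{X+X'},\ T,$$

with $P_0$ following $T$. Each layer has $K$ gates, indexed by $\mathbb Z_K$. The gates of $R_i$ are relays and run protocol R. Those of $P_i$ (pulse gates) and $T$ (timers) run protocol P. A gate is a single route, except in $R_{X+1},\dots,R_{X+X'}$, where it consists of $m$ routes of equal load.

Define the following arcs of $\mathbb Z_K$:

$$I=[-J-C,-1],\qquad I^+=[-J,-1],\qquad I^-=[-J-C,-C-1].$$

The complement of $I$ is $[0,MJ-1]$. Gate $k$ is *driven* by the gates $k+j$ of the preceding layer, for the offsets $j$ in Table II. Each layer has a load $\rho$ per gate and a *level* $\zeta$, which will determine its flow sizes. Both equal 1 in $P_0$. The table gives the others in terms of the values $\rho,\zeta$ of the preceding layer. The numbers $g_P,g_R$ are defined below.

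| Layer | Offsets $j$ | Load | Level |
|---|---|---|---|
| $P_0$ | $I^+$ | $1$ | $1$ |
| $R_i$, $i\le X$ | $[0,MJ-1]$ | $\rho/(4K)$ | $\frac{\zeta}{8}(4Fg_P)^{-1/\nu}$ |
| $P_i$, $i\ge1$ | $0$ | $U\rho/(4W)$ | $\frac{\zeta}{8U}\big(\frac{g_R}{8FB}\big)^{1/\nu}$ |
| $R_{X+i}$, $i$ odd | $J,2J,\dots,MJ$ | $m\rho/8$ | $\frac{\zeta}{64U}(mM)^{-1/\alpha_R}$ |
| $R_{X+i}$, $i\ge2$ even | $C+J,C+2J,\dots,C+MJ$ | $m\rho/8$ | $\frac{\zeta}{64U}(mM)^{-1/\alpha_R}$ |
| $T$ | $0$ | $U\rho/(4W)$ | $\frac{\zeta}{8U}(12FW)^{-1/\nu}$ |

TABLE II. The layers of the ring.

Each relay route $r$ has a private access link of capacity $2U\rho_r$. Each gate has its own *output links*, used by all its routes. If the gate has load $\rho$, each output link has capacity $U\rho$ for a relay and $W\rho$ otherwise. The *input links* of a route are those output links of its drivers that it uses. There are two kinds of output.

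- A gate of $R_X,\dots,R_{X+X'-1}$ has a *fan* of $mM$ links. Each of the $mM$ routes that it drives uses a different one.
- For any other gate, every driven route uses all the output links. There is a single output link, with three exceptions. In Case I, the gates of $R_0,\dots,R_{X-1}$ have a *chain* of $h$ links. In Case II, the pulse gates have such a chain. In Case III, the single link of each gate of $R_0,\dots,R_{X-1}$ is steep.

Each link of a chain also carries an *equalizer*. This is a one-link route of protocol R, with half the load of the gate and a very small level $\zeta_*$.

Let $g=h^{1/\alpha_P-\nu/\alpha_R}$ for a chain, $g=\kappa^{1/\beta}$ for a steep link, and $g=1$ for any other single link. We write $g_P$ for its value at the outputs of pulse gates, and $g_R$ for its value at the outputs of $R_0,\dots,R_{X-1}$.

We say that the ring *closes* if the load and level of the timers satisfy

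$$\rho_T\ge4J,\qquad \zeta_T^\nu\ge8BW/\varepsilon. \tag{4}$$

Then the load on each output link is at most twice that of its gate, so the network has load at most $2/U$.

### *B. Closing the ring*

*Lemma 5:* In Cases I and II, for $\tau'$ as in Theorem 1 and large $H$, the ring can be closed with $U\gtrsim H^{\tau'}$ and routes of at most $H$ links. In Case III, for large $\kappa$, it can be closed with $U\gtrsim\kappa^{1/(\alpha+\beta+2)}$.

**Proof.** By Table II, a *stage* from $P_i$ to $P_{i+1}$ and a fan multiply (level, load) by

$$\gtrsim\big((g_R/g_P)^{1/\nu}U^{-1-1/\nu},\ U^{-2}\big)\quad\text{and}\quad\gtrsim\big(U^{-1}(mM)^{-1/\alpha_R},\ m\big),$$

respectively. The two remaining connections between $P_0$ and $T$, and the right sides of (4), do not depend on $X,X',m$. So it suffices to make the products over $X$ stages and $X'$ fans tend to infinity with $X$.

*Cases I and II.* Let $0<\tau'\le1/2$ and $U=\lfloor a_0H^{\tau'}\rfloor$, where the constant $a_0$ is small enough that $K\le H/8$. Take $m=\lfloor H/(4M)\rfloor$. Take $h=\lfloor H/4\rfloor$ in Case I and $h=\lfloor H/(4K)\rfloor$ in Case II. Every route has at most $H/4$ input links and $H/4$ output links. Moreover $(g_R/g_P)^{1/\nu}\gtrsim H^D$, where

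$$D=\frac{\chi-1}{\beta}\ \text{ in Case I},\qquad D=\frac{(1-2\tau')(\chi-1)}{\alpha\chi}\ \text{ in Case II}.$$

Put $a_1=D-\tau'(1+1/\nu)$ and $a_2=\tau'+1/\alpha_R$. Each of the four multipliers contains a negative power of $U$, since $m\gtrsim H/U$. So for small $a_0$ they are at least $(2H^{a_1},2H^{-2\tau'})$ and $(2H^{-a_2},2H^{1-\tau'})$.

Let $X'$ be the least even integer that is at least $2\tau'X/(1-\tau')$. The product of load multipliers is at least $2^X$. The product of level multipliers is at least $2^XH^{-2a_2}$, provided

$$a_1(1-\tau')\ge2\tau'a_2 .$$

This holds for small $\tau'>0$. In Case I it is equivalent to $\chi(1-\tau')(1-\alpha\tau')\ge(1+\tau')(1+\beta\tau')$, which holds for all $\tau'\le\tau$.

*Case III.* Take $X'=2$ and $U=\lfloor a_0\kappa^{1/(\alpha+\beta+2)}\rfloor$. A stage multiplies the load by $f=U/(16KW)\gtrsim U^{-2}$. It multiplies $\zeta^\alpha$ by a factor $\gtrsim\kappa U^{-\alpha-\beta}$, which is at least $4/f$ for small $a_0$. Take $m=\lceil(2/f)^{X/2}\rceil$. Then $\rho_T$ and $\zeta_T^\alpha$ are both at least $2^X$ times a positive number independent of $X$. ■

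From now on the ring is closed. Put

$$\delta=\frac{\eta}{8J\zeta_T^\nu},\quad \delta_1=\frac{\delta}{4W},\quad \delta_0=\frac{\delta_1}{X+1},\quad Q=4UKG,\quad V=\max\Big\{\frac{4BG}{\delta},\,8Q\Big\}.$$

A route of level $\zeta$ is given $\mu_r=\zeta$ if it runs protocol R, and $\mu_r=V\zeta^\nu$ if it runs protocol P. Its arrival rate is $\lambda_r=\mu_r\rho_r$.

### *C. Equilibrium of a gate*

Fix a time $t\ge1$ and any equilibrium. The *backlog* of a route is $b=n_r/\lambda_r$, and its *speed* is $u=n_rx_r/\rho_r$. For pulse gates and timers we also use

$$z=b/\Delta(t),\qquad \Delta(t)=t^\nu/V.$$

Relay routes have $u\le2U$, and pulse gates and timers have $u\le W$. By Table II and (4), driven routes therefore use at most a quarter of the capacity of any output link.

Let $\omega_l=(p_l^R)^{1/\alpha_R}/t$ and $\pi_l=(p_l^P)^{1/\alpha_P}/t^\nu$. Then $F^{-1}\omega_l^\nu\le\pi_l\le F\omega_l^\nu$, except on steep links, where $\pi_l=\kappa^{1/\beta}\omega_l^\nu$. The *toll* of a set of links is the norm over that set

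$$N^R=\|\omega\|_{\alpha_R}\ \text{ for protocol R},\qquad N^P=\|\pi\|_{\alpha_P}\ \text{ for protocol P}.$$

Tolls are monotone and subadditive in the set. For a nonempty route with total toll $N$, (1) reads

$$u=\frac{\zeta\,b}{tN}\quad\text{(protocol R)},\qquad u=\frac{\zeta^\nu z}{N}\quad\text{(protocol P)}. \tag{5}$$

An output other than a fan is *balanced* if its $\omega_l$ are within a factor 2 of each other. A single link is always balanced. A balanced output satisfies

$$\frac{g}{2F}(N^R)^\nu\le N^P\le2Fg\,(N^R)^\nu. \tag{6}$$

The output of a pulse gate, balanced or not, satisfies

$$N^P\ge F^{-1}g_P(N^R)^\nu. \tag{7}$$

In Case II this follows from Hölder's inequality, because $\nu\alpha_P>\alpha_R$.

In this subsection we assume

$$\tfrac t4\le b\le2t\ \text{ (relay routes)},\qquad b\le2t\ \text{ (equalizers)},\qquad z\le B\ \text{ (all other routes)}. \tag{8}$$

A gate is *quiet* if it uses less than half the capacity of its output links. It is *blocked* if all its routes have $u\le1/4$. A blocked gate is quiet. If the output of a quiet gate is not a chain, it is unsaturated and has zero toll.

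On a chain, every link leaves the same spare capacity to its equalizer. A nonempty equalizer takes all of it, by (1) and (2). Call the chain *slack* if this spare capacity is at least $\rho/4$, where $\rho$ is the load of the gate. The chain of a quiet gate is slack. On a slack chain, (5) gives $\omega_l\le4\zeta_*$, with $\omega_l=0$ if the equalizer is empty.

Let $N_*$ be the least of the numbers $\zeta/(32U)$ over relay layers and $\zeta^\nu\eta/(2W)$ over pulse layers. We fix $\zeta_*$ so small that all slack chains together have toll less than $N_*$, for both protocols.

A nonempty route is *free* if the toll of its input links is at most half its total toll. By (5) and (8),

$$\begin{aligned}&\text{a relay route is free if its input toll is at most }\zeta/(16U);\\&\text{a pulse gate with } z\ge\eta\text{ is free if its input toll is at most }\zeta^\nu\eta/(2W).\end{aligned} \tag{9}$$

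A relay *fires* if all its routes are free. A pulse gate *fires* if it is free and $z\ge W$. In a firing relay some route has $u\le U$, and its access link has zero toll. Hence (5) gives

$$\text{output toll}\ \ge\ \frac{\zeta}{8U}\ \text{ (firing relay)},\qquad \text{output toll}\ \ge\ \frac{\zeta^\nu z}{2W}\ \text{ (free pulse gate or timer)}. \tag{10}$$

*Lemma 6:* Assume (8).

1. A firing gate whose output is a fan or is balanced blocks every gate that it drives.
2. A gate of $R_i$, $i>X$, fires if all its drivers are blocked. A gate of $R_i$, $i\le X$, fires if the values $z$ of its unblocked drivers sum to at most $Y$.
3. Let a pulse gate have $z\ge\eta$. Suppose that it is in $P_i$, $i\ge1$, and its driver is blocked, or that it is in $P_0$ and each of its drivers is quiet or has $z\le2\delta$. Then it is free and $u\ge W/2$.
4. A nonempty timer with a blocked driver has $u\ge W/2$. If also $z\ge\varepsilon$, it blocks every gate that it drives.
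5. A timer with a firing driver has $u\le z/(12W)$ and is quiet. Any timer with $z>768F^2W$ has $u\ge2$.

**Proof.** We write $\zeta$ for the level of a driver and $\zeta'$ for that of the driven layer.

1. In a fan, (10) gives a link with $\omega_l\ge8\zeta'$. The driven route on it has $u\le1/4$. This link is saturated, and all links of the fan leave the same capacity to their driven routes. So all driven routes have $u\le1/4$. For a pulse gate, (6) and (10) give $N^R\ge8\zeta'$ on its output. For a relay driving a pulse gate, they give $N^P\ge4B\zeta'^\nu$. In both cases (5) and (8) give $u\le1/4$. (Relays that drive timers are excluded from this part and are covered by part 5.)

2. In the first case the input toll is zero. In the second, quiet drivers contribute less than $N_*\le\zeta'/(32U)$. Any other driver has $u\ge W/2$, so its output has $N^P\le2\zeta^\nu z/W$. By (7) and $\nu\le1$, these drivers contribute at most
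$$\zeta\Big(\frac{2FY}{g_PW}\Big)^{1/\nu}=8\zeta'\Big(\frac{8F^2Y}{W}\Big)^{1/\nu}\le\frac{\zeta'}{32U}.$$
Now use (9).

3. The input toll is less than $N_*$ in the first case. It is at most $4J\delta\zeta_T^\nu/W=\eta/(2W)$ in the second. So the gate is free by (9). Its output toll is at least $N_*$ by (10), so it is not quiet.

4. The input toll is zero. So the output link is saturated and the timer is not quiet. If $z\ge\varepsilon$, the output toll is at least $4B$ by (10) and (4). This blocks the driven gates, whose level is 1.

5. A firing driver creates an input toll of at least $F^{-1}(\zeta/8U)^\nu=12W\zeta_T^\nu$. Hence $u\le z/(12W)\le G^2<W/2$. Now suppose that a nonempty timer has $u<2$. Its output toll is zero, so its input link is saturated. Some route of the driver then has speed at least $U/2$, so $\omega_l\le4\zeta/U$ on that link. The toll of the timer is at most $F(4\zeta/U)^\nu\le384F^2W\zeta_T^\nu$. By (5), $z<768F^2W$. ■

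### *D. Random fluctuations*

We start the chain at a large time $t_0$. For every route,

$$b(t)=b(t_0)+\int_{t_0}^t(1-u)\,dt+\xi(t), \tag{11}$$

where $\xi$ is a martingale with jumps of size $1/\lambda_r$. Its predictable variation grows at the bounded rate $(1+u)/\lambda_r$. Let $\delta'=\delta_0/(100Q)$.

*Lemma 7:* If $t_0$ is large, then from any initial state, with probability at least $1/2$, all routes satisfy

$$|\xi(t)-\xi(t')|\le\delta'\big(\Delta(t')+t-t'\big)\qquad\text{for all } t_0\le t'\le t. \tag{12}$$

**Proof.** We use Bernstein's inequality [14]. If a martingale starts at zero, has jumps of size at most $a$, and has predictable variation at most $v$, then its absolute value exceeds $x$ with probability at most $2\exp(-x^2/(2v+2ax/3))$.

Let $t_{j+1}=t_j+\Delta(t_j)$. The probability that $|\xi(t)-\xi(t_j)|$ exceeds $\delta'\Delta(t_j)/8$ on $[t_j,t_{j+1}]$ is at most $2e^{-c\Delta(t_j)}$, with $c>0$ independent of $j$ and $t_0$. For large $t_0$ we have $t_j\ge t_0+j$, so the sum of these probabilities tends to zero as $t_0\to\infty$. Adding the bounds for the intervals that meet $[t',t]$ gives (12). ■

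The rest of the argument is deterministic and assumes (12). We use the *clock* $\sigma=\int_{t_0}^t dt/\Delta(t)$. Since $0<\Delta'\le1/V$, the function $\Delta$ changes by a factor of at most 2 over clock time $KG$. By (11),

$$dz=(1-u)\,d\sigma-z\Delta'\,d\sigma+d\xi/\Delta .$$

Over clock time at most $G$, the last term contributes at most $\delta'(1+2G)\le\delta/4$ in absolute value, by (12) and integration by parts. So $z$ grows by at most $2G$ in such an interval. If $z\le B$ throughout it, then

$$\Big|z(\sigma')-z(\sigma)-\int_\sigma^{\sigma'}(1-u)\,d\sigma\Big|\le\frac\delta2 . \tag{13}$$

Suppose in addition that $u\ge v\ge1$ whenever $z>a$, except on a set of clock measure at most $\epsilon$. Then

$$z(\sigma')\le\max\{a,\ z(\sigma)-(v-1)(\sigma'-\sigma-\epsilon)^+\}+\epsilon+\delta/2. \tag{14}$$

This follows by applying (13) from the last time at which $z\le a$, or from $\sigma$ if there is no such time.

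### *E. The cycle*

We divide time into *slots* $s=0,1,\dots$, with slot $s$ starting at clock time $\sigma_s$ and $\sigma_0=0$. In slot $s$, gate $k$ has *phase* $d=s-k\in\mathbb Z_K$. The slot ends when the timer of phase 0 is empty, or after clock time $G$ if that comes first.

The drivers of a gate of phase $d$ have phases $d-j$. Table II therefore gives the following facts.

- In $P_0$, the drivers have phases $d+1,\dots,d+J$. One of these is 0 if $d\in I^+$.
- In $R_i$, $i\le X$, some driver has phase 0 if $d\notin I$. No driver has phase in $[0,C]$ if $d\in I^+$.
- In $R_{X+i}$, $i$ odd, some driver has phase in $I^+$ if $d\notin I$. No driver has phase in $I$ if $d\in I^-$.
- In $R_{X+i}$, $i\ge2$ even, the preceding fact holds with $I^+$ and $I^-$ exchanged.

Let $\varepsilon_1=5GC^2/W$. We maintain three conditions at the start of each slot. Note that $MJ\equiv-J-C$.

**S1:** Pulse gates and timers with $d\in[-J-C,0]$ have $z\le1+2G(J+C+d)$. For $d\in[-J,0]$, pulse gates have $z\ge(J+d)/2$, and timers have $z\ge\min\{(J+d)/2,\,2W\}$.

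**S2:** Timers have $z\le769F^2W$, and $z\le\delta$ if $d\in[1,MJ]$.

**S3:** Pulse gates have $z\le\max\{2\eta,\,B-2G-dW/4\}$ for $d\in[0,MJ]$ in $P_i$, $i\ge1$, and for $d\in[0,MJ-J]$ in $P_0$. Gates of $P_0$ with $d\in[-2J-C,-J]$ have $z\le2\varepsilon_1$.

We also maintain one condition on completed slots.

**S4:** The slot has clock length at least 1. Every relay with phase outside $I$ is blocked during it, except for clock time at most $2\varepsilon$.

In the initial state, relay routes have $b\in[t_0,3t_0/2]$. Pulse gates and timers with $d\in[-J,0]$ have the fewest flows allowed by the lower bounds in S1. All other routes are empty. For large $t_0$ such a state exists and satisfies S1–S3.

*Lemma 8:* Suppose that S1–S3 hold at the start of slots $0,\dots,s$, and that S4 holds for the slots before $s$. Then S4 holds for slot $s$, and S1–S3 hold at the start of slot $s+1$. Moreover, (8) holds through slot $s$.

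**Proof.**

*Step 1: the bounds (8).* By S1–S3, $z\le B-2G$ at the start of each slot, so $z\le B$ throughout. The bound $b\le2t$ follows from (11) and (12).

Consider a relay route over $K$ consecutive completed slots. Its slots with phase in $I$ take a fraction at most $2G(J+C)/K\le4G/M$ of the real time. In each other slot, S4 bounds its average speed by $1/4+8\varepsilon U\le3/8$. Its average speed over the $K$ slots is thus at most $3/8+8GU/M=1/2$. Any interval consists of such blocks and parts of at most $K+1$ further slots. Hence, up to the end of slot $s$,

$$\int_{t'}^t u\,dt\le\frac{t-t'}2+Q\Delta(t). \tag{15}$$

Since $Q\Delta(t)\le t/8$ and $|\xi(t)|\le\delta't$, (11) gives $b(t)\ge t/2-t/8-\delta't\ge t/4$.

*Step 2: the chain of a gate that has fired throughout the last $\delta_0$ units of clock time is balanced.* Such a gate is a single route. Its speed satisfies

$$\int_{t'}^tu\,dt\le2(t-t')+Q\Delta(t),$$

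by (15) for a relay, and by (11), (12) and $z\le B$ for a pulse gate.

A nonempty equalizer on the chain has speed at least $3U/2-2u\ge9-2u$. If it became nonempty at $t'$ and has stayed so until $t$, then (11) and (12) give $0<b(t)\le3Q\Delta(t)-3(t-t')$. So $t-t'\le Q\Delta(t)$.

Now compare two equalizers of the chain. While the first has the larger backlog, it is nonempty and its speed is at least that of the second. Going back to the last time that its backlog was not the larger, we see that the backlogs differ by at most

$$2\delta'(1+Q)\Delta(t)\le\delta_0\Delta(t)/25 .$$

While the gate fires, its chain is not slack, by (10). So all its equalizers have speed below $1/2$. After clock time $\delta_0$, each has $b\ge\delta_0\Delta(t)/10$. Their backlogs are then within a factor 2 and their speeds are equal. By (5), the chain is balanced.

*Step 3: first pass around the ring.* Suppose that, from the start of the slot up to some time, all timers with phase in $[1,MJ-1]$ have $z\le2\delta$. We draw conclusions up to that time.

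Pulse gates of phase 0 start with $z\ge2GW$, so they keep $z\ge W$ throughout the slot. By Lemma 6(3), the one in $P_0$ fires. After clock time $\delta_0$ it blocks all gates of $R_0$ with phase outside $I$, by Step 2 and Lemma 6(1). Then the gate of phase 0 in $P_1$ fires, and so on. From $\sigma_s+\delta_1$ onward, each of $R_0,\dots,R_X$ is blocked at all phases outside $I$.

By Lemma 6(1) and (2), $R_{X+1}$ then fires at phases in $I^-$, and $R_{X+2}$ is blocked outside $I$. Continuing in this way, every $R_{X+i}$ with $i$ even is blocked outside $I$. Since $X'$ is even, Lemma 6(4) shows that every nonempty timer with phase outside $I$ has $u\ge W/2$.

Apply (14) with $a=0$ and $\epsilon=\delta_1$. It gives $z\le2\delta$ for the timers with phase in $[1,MJ-1]$, even at the first time at which our supposition could fail. Such a first time would exist, because $z$ increases only at its finitely many jumps. So the supposition holds throughout the slot.

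The timer of phase 0 starts with $2W\le z\le769F^2W$. Its speed is at most $W$, and is at least $W/2$ after $\sigma_s+\delta_1$. By (13), it empties after clock time between 1 and $G$, and this ends the slot. It has $z\ge\varepsilon$ on $[\sigma_s+\delta_1,\sigma_{s+1}-\varepsilon]$, since otherwise it would empty sooner. By (14), all timers with phase outside $I$ end the slot with $z\le\delta$.

Call a pulse gate *released* if its phase is in $[0,MJ-1]$, or in $[0,MJ-J-1]$ for $P_0$. Lemma 6(3) applies to released gates after $\sigma_s+\delta_1$. By (14) with $a=\eta$,

$$z(\sigma_{s+1})\le\max\{2\eta,\ z(\sigma_s)-W/4\}. \tag{16}$$

Since $CW/4=B$, released gates with $d\ge C$ start with $z\le2\eta$. By (14), they keep $z\le3\eta$ throughout the slot.

*Step 4: second pass around the ring.* Call a gate of $P_0$ *exposed* if its phase is in $[-2J-C,-J-1]$. Suppose that, from the start of the slot up to some time, all exposed gates have $z\le4\varepsilon_1$.

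In any pulse layer, sum $z$ over the phases outside $[0,C]\cup I^+$. By Step 3 and S1, the sum is at most $3\eta K+C(1+2GC)$ in $P_i$, $i\ge1$. It is at most $3\eta K+4\varepsilon_1(J+C)$ in $P_0$. Both bounds are at most $Y$. So by Lemma 6(2), whenever $P_i$ is blocked at all phases in $I^+$, the layer $R_i$ fires at all phases in $I^+$.

On $[\sigma_s+\delta_1,\sigma_{s+1}-\varepsilon]$, the timer of phase 0 blocks $P_0$ on $I^+$, by Lemma 6(4). So $R_0$ fires on $I^+$. After clock time $\delta_0$ it blocks $P_1$ on $I^+$, and so on up to $R_X$. The fans add no delay. Since $2\delta_1\le\varepsilon$, the following statements hold on the *core* $[\sigma_s+\varepsilon,\sigma_{s+1}-\varepsilon]$ of the slot, for as long as our supposition holds.

- Every pulse layer is blocked on $I^+$.
- $R_{X+i}$ is blocked outside $I$ for odd $i$, and fires on $I^+$ for even $i$.
- Timers with phase in $I^+$ are quiet and have $u\le z/(12W)$, by Lemma 6(5).

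It remains to justify the supposition. A driver of an exposed gate has phase in $[1,MJ-1]$, in $I^+$, or in $[-J-C,-J-1]$. The first kind have $z\le2\delta$, and the second kind are quiet on the core. There are $C$ timers of the third kind. By S1 and (13), each has $\int u\,d\sigma\le2GC$ over the slot, so it is quiet except for clock time $4GC/W$.

Lemma 6(3) therefore applies to the exposed gates except for clock time $2\varepsilon+4GC^2/W\le\varepsilon_1$. By (14) with $a=\eta$ and $\epsilon=\varepsilon_1$, they have $z\le3\varepsilon_1+\delta/2<4\varepsilon_1$, even at the first time at which the supposition could fail. So it holds throughout the slot. At the end of the slot, (14) gives $z\le\eta+\varepsilon_1+\delta/2\le2\varepsilon_1$ for the exposed gates.

*Step 5: the next slot.* Steps 3 and 4 prove S4. Every phase now increases by one.

The second bound in S2 was proved in Step 3. The first follows from Lemma 6(5) and (14), with $a=768F^2W$ and $v=2$.

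The upper bound in S1 persists because $z$ grows by at most $2G$ per slot, and gates enter phase $-J-C$ with $z\le\max\{\delta,2\eta,2\varepsilon_1\}\le1$. At phase 0 this bound implies S3. The rest of S3 follows from (16) and Step 4.

For the lower bounds in S1, consider a pulse gate with phase in $I^+$. It is blocked on the core, so by (13) it gains at least $3/4-2\varepsilon W-\delta/2>1/2$. A timer with phase in $I^+$ gains as much if $z\le3W$ throughout the slot. Otherwise it loses at most $2\varepsilon W+\delta/2<W$ after the last time at which $z>3W$, and so ends with $z\ge2W$. ■

**Proof of part 2 of Theorems 1 and 2.** Close the ring by Lemma 5. Its load is at most $2/U$, which has the stated order. Fix any allocation and start from the initial state above. With probability at least $1/2$, (12) holds. Lemma 8 then applies to every slot, and by S4 the slots cover all time. So every relay route has $n_r(t)\ge\lambda_rt/4$ for all $t\ge t_0$. The chain is irreducible, and hence transient. ■

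## V. TCP-friendliness

Suppose $\alpha<\beta$. Call an AQM *friendly* if two flows of equal weight, one of each protocol, that are congested only at the same link receive rates within a fixed factor of each other. By (1), this is condition A1 with $\chi=\beta/\alpha$. Within the factor allowed, the measures may depend on the state in any way.

*Corollary 9:* In the model (1)–(2) with $1\le\alpha<\beta$, the guaranteed load of friendly AQM on routes of at most $H$ links is

$$\Theta\big(H^{-(\beta-\alpha)/(\alpha+\beta+2\alpha\beta)}\big).$$

For a given friendliness factor and large $H$, a single network with load of this order is transient under every friendly AQM.

**Proof.** For $\chi=\beta/\alpha$, the root of (3) is $\tau=(\beta-\alpha)/(\alpha+\beta+2\alpha\beta)$, which is less than $1/2$. Apply Theorem 1. ■

If the same two protocols are given a common measure, they are unfriendly, but Theorem 2 with $\kappa=1$ gives stability at every load below 1. The loss of capacity is thus caused by the coupling that makes them friendly.

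**Example 1: Square-law coupling**

The coupling of [7], [8] corresponds to $\alpha=1$ and $\beta=\chi=2$, so $\tau=1/7$. If the coupling is exact, the proof of Theorem 1 has $\gamma_r=4/3$ for both protocols, and $\bar q_rx_r^{\gamma_r}$ varies by at most $H^{1/3}$. The second term of $\Lambda$ then gives stability at all loads below

$$\exp\big(-(\ln H)^2/192\big).$$

This exceeds 0.97 for $H=10$ and 0.94 for $H=30$, whatever the topology, capacities, weights and mean flow sizes. ■

**Example 2: Reno and Vegas under linear RED**

Consider Example 3 of [1] on a general network, with lower threshold zero and the linear marking law extended without bound. The marking measure at link $l$ is $c_l/\bar b_l$ times its queueing delay, where $\bar b_l$ is the upper threshold. This is A2 with $\alpha=1$ and $\beta=2$, where $\kappa$ is the ratio of the largest to the smallest $c_l/\bar b_l$. The guaranteed load is $\Theta(\kappa^{-1/5})$.

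Taking $a=1/(1+\sqrt2)$ in the proof of Theorem 2 also gives stability at all loads below

$$\exp\Big(-\frac{(\ln\kappa)^2}{16(1+\sqrt2)^2}\Big).$$

This exceeds 0.94 for $\kappa=10$ and 0.79 for $\kappa=100$. Setting the thresholds proportional to link capacity gives $\kappa=1$ and full capacity. ■

## VI. Conclusions

Among power-law couplings of power-law sources, only a measure that is common to both protocols, up to a bounded factor, guarantees a positive fraction of capacity on all networks. In this sense the central assumption of the duality model is necessary. Low argued that equal rates are too narrow a definition of TCP-friendliness [1]. Corollary 9 shows that enforcing them link by link also costs capacity, and gives the order of that cost.

The model has limitations. All flows of one protocol see the same measure at a link, so per-flow scheduling is not covered. Measures are unbounded, as in [5], whereas a marking probability cannot exceed one. In the friendly case, multiplying all capacities and flow sizes by a large factor leaves $n(t)$ unchanged and makes the measures small. The growth we exhibit can therefore last arbitrarily long before they approach one. Our unstable networks are very large and have widely varying capacities and flow sizes, so we make no claim that deployed networks behave like them.

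Two questions remain open. We have not determined the exponent in Theorem 1 when $1<\chi<\beta/\alpha$ or $\tau>1/2$. Nor have we shown that any capacity is lost when $H$ is small or $\kappa$ is close to one.
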